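# Minimax rates for envelope-based sparse reduced-rank regression with sparse error covariance and more responses than observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo et al. [12] handle more responses than observations in envelope-based sparse reduced-rank regression by using sparse covariance estimators. Their theory, however, allows only $r=o(n^{1/2})$ responses for sample size $n$. We obtain minimax rates for this problem that extend far beyond $r=n$. The errors are Gaussian with a well-conditioned, row-sparse covariance or precision matrix, the design has bounded sparse eigenvalues, and the envelope dimension is bounded. Neither an eigengap nor a sparse envelope basis is assumed.

Suppose that the row sparsity, the norm of the coefficient matrix and the local eigenvalue density at the envelope are bounded by sufficiently large constants. Then the responses contribute $\min\{1,r^{2/3}(\log r)^{1/3}/n\}$ to the minimax squared error, in place of $\min\{1,r/n\}$. If the sparsity pattern is known and $r=o(n^2/\log^8n)$, the contribution is $r^{1/2}/n$ for the least favorable pattern. Ignorance of the pattern therefore costs a power of $r$. We also treat other spectral exponents and the selection of predictors.

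*Keywords:* Envelope model, Graphical model, Minimax rate, Reduced-rank regression, Sparse covariance matrix

*2020 MSC:* Primary 62H12, 62C20; Secondary 62J05

## 1. Introduction

We study the multivariate linear model
$$Y_i=\beta X_i+\varepsilon_i,\qquad i\in\{1,\dots,n\},\tag{1}$$
with $r$ responses, $p$ non-stochastic predictors and independent $N(0,\Sigma)$ errors. Its matrix form is $\mathbf Y=\beta\mathbf X+\boldsymbol\varepsilon$. Selecting predictors removes most of the cost of a large $p$. A single dense column of $\beta$, however, has $r$ entries and ordinarily costs $r/n$ in squared error. We ask how much of this cost an envelope can remove when $\Sigma$ or $\Sigma^{-1}$ is sparse.

### 1.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute entry of $A$ is $\|A\|_{\max}$. Its largest absolute row sum is $\|A\|_{\rm row}$, which bounds $\|A\|$ when $A$ is symmetric. The $e_i$ are coordinate vectors, $\beta_j$ is the $j$th column of $\beta$, and $\mathcal A=\{j:\beta_j\ne0\}$.

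Two models are treated together: $H=\Sigma$ in the *covariance model*, and $H=\Sigma^{-1}$ in the *graphical model*. The statistician knows which one holds. The spectral projection of $H$ for the interval $[\omega-t,\omega+t]$ is $P(\omega,t)$. A *pattern of degree $k$* is a family $G$ of sets $G_i\subseteq\{1,\dots,r\}$ such that $i\in G_i$, $|G_i|\le k$, and $j\in G_i$ exactly when $i\in G_j$.

Positive constants $c,C$, and those implicit in $\asymp$, depend only on the quantities $M,u,\alpha,K$ of Section 2. We assume that $r\ge3$ and that 3 divides $n$, and we put $\ell=\log(nr)$.

### 1.2. Review of envelope models

The envelope of Cook et al. [10] is the smallest $\Sigma$-invariant subspace containing $\operatorname{span}(\beta)$. It has an orthonormal basis $\gamma_1,\gamma_2,\dots$ with $H\gamma_j=\omega_j\gamma_j$. Cook et al. [9] added a rank constraint. In these works $r$ is fixed, and the gain is a smaller asymptotic variance.

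Su et al. [18] brought sparse precision estimators into envelope estimation, with an error bound that vanishes only if $r\log r=o(n)$. Zhang et al. [22] reach higher dimensions through sparse eigenvectors and eigengaps. Kwon and Zou [13] let $p$ grow with $n$, while $r$ is fixed and the envelope is known. Guo et al. [12] leave the envelope basis dense and use sparse covariance and precision estimators when $r>n$. Their fixed-dimension theorem assumes a root-$n$ consistent basis, and their selection theorem requires $r=o(n^{1/2})$.

### 1.3. Review of sparse reduced-rank regression and covariance estimation

Sparse reduced-rank regression was developed by Chen and Huang [7] and Bunea et al. [4]. Its minimax rate contains a term of order $r/n$ unless the coefficients are also sparse across responses (Ma et al. [15]).

Cai and Zhou [6] found the squared spectral-norm rate $k^2\log r/n$ for covariance matrices with $k$ nonzero entries per row. Known patterns were studied by Levina and Vershynin [14] and Chen et al. [8]. For fixed $k$, the bounds for known and unknown patterns have the same order. Neither bound locates an eigenvector when the eigenvalue spacing is of order $1/r$ and $r>n$.

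In the present work, we use the estimated $H$ only to find a subspace, of dimension much smaller than $r$, that nearly contains the envelope. The regression then finds $\beta$ inside that subspace. The table summarizes the results under the conditions of Section 2. It takes a bounded local eigenvalue density ($\alpha=1$), fixed row sparsity and signal size, and a vanishing cost of predictor selection. Each cost is truncated at a constant.

| Structure of $H$ | Cost of the responses | Uniform consistency |
|---|---|---|
| Not sparse | at least $r/n$ | requires $r=o(n)$ |
| Sparse, pattern unknown | $r^{2/3}(\log r)^{1/3}/n$ | possible exactly when $r^2\log r=o(n^3)$ |
| Sparse, least favorable known pattern | $r^{1/2}/n$ if $r=o(n^2/\log^8n)$ | requires $r=o(n^2)$ |

Several tools come from earlier work. The model selection argument follows [1, 4]. Weighting a perturbation on both sides by the square root of a resolvent is due to Wahl [19] for isolated eigenvalues. It also appears in the study of weakly disordered Schrödinger operators [2, 3, 17], whose eigenvectors concentrate in narrow spectral windows. Averaging over hidden sparse entries in a lower bound follows [6]. Here those entries must also preserve an exact eigenvector and the spectrum around it.

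## 2. Spectral-window estimator and its properties

Split the sample into three equal parts $(\mathbf X_a,\mathbf Y_a)$, $a\in\{1,2,3\}$. The third is used only in Section 3. Let $1\le d\le u$ and $1\le q\le p$, and put $Q=q\log(ep/q)$. We use the following regularity conditions:

(A1) The eigenvalues of $H$ lie in $[1/M,M]$.

(A2) For some pattern $G$ of degree $k$, $H_{ij}=0$ whenever $j\notin G_i$.

(A3) $|\mathcal A|\le q$, $\operatorname{rank}(\beta)\le d$, $\|\beta\|_F\le\theta$, and the envelope has dimension at most $u$.

(A4) $q\le n/6$, and $\|v\|^2/M\le\|\mathbf X_a^Tv\|^2/n\le M\|v\|^2$ for each $a$ and every $v$ with at most $2q$ nonzero entries.

**Algorithm:**

(a) For each set $J$ of $q$ predictors, regress $\mathbf Y_1$ on these predictors. Let $S$ be the residual covariance matrix, with divisor $\nu=n/3-q$.

(b) Compute from $S$ the symmetric estimator $\hat H_J$ of Section 2.1 or Section 2.2.

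(c) Order the eigenvectors of $\hat H_J$ by eigenvalue. For each possibly empty union $W$ of at most $u$ intervals of indices, let $\hat P_{J,W}$ project onto the eigenvectors indexed by $W$.

(d) Minimize
$$\|\mathbf Y_2-B\mathbf X_2\|_F^2+\lambda|W|\tag{2}$$
over $J$, $W$ and all $B=\hat P_{J,W}B$ of rank at most $d$ whose columns outside $J$ vanish. Call the minimizing matrix $\hat\beta$.

The constant $\lambda$ depends only on $M$ and $u$, and is fixed in Lemma 1 of the Appendix.

The crowding of the spectrum near the envelope is measured by
$$N(t)=\max_j\operatorname{rank}P(\omega_j,t),\qquad \psi(t)=\max_{i,j}\|P(\omega_j,t)e_i\|^2 .$$
Taking traces gives $N(t)\le r\psi(t)$. For the minimax statements we fix $\alpha\in(0,2)$ and add:

(B1) $\psi(t)\le K(t^\alpha+1/r)$ for all $t\ge0$.

(B2) $M\ge2$, $K\ge K_0$, $k\ge8$, $\theta\ge1$, $k\theta\le r^{\min(\alpha,2-\alpha)/10}$ and $r\ge r_0$. Here $K_0$ is an absolute constant and $r_0$ depends on $M,u,\alpha,K$.

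Condition (B1) with $\alpha=1$ is what we call a bounded local eigenvalue density. It permits eigenvalue spacings of order $1/r$, and Section 4 gives examples. The algorithm does not use $\theta$, $\alpha$, $K$ or the $\omega_j$.

For a design satisfying (A4), let
$$\mathcal R=\inf_{\tilde\beta}\ \sup_{(\beta,H)}\ \mathbb E\|\tilde\beta-\beta\|_F^2,$$
where the supremum runs over pairs satisfying (A1)–(A3) and (B1). Let $\mathcal R_G$ be the same quantity with the pattern in (A2) fixed at $G$. Without sparsity of $H$, the envelope does not lower the cost $r/n$.

**Proposition 1.** *Assume (A4) and (B2). If (A2) is removed from the definition of $\mathcal R$, the minimax risk is at least $c\min\{\theta^2,r/n\}$.*

### 2.1. Case when the pattern is unknown

Choose the $i$th row of $\tilde H$ among vectors $v$ with at most $k$ nonzero entries. It minimizes $\|v-Se_i\|_\infty$ in the covariance model and $\|Sv-e_i\|_\infty$ in the graphical model. Let $\hat H_J$ be a symmetric matrix nearest to $\tilde H$ in $\|\cdot\|_{\rm row}$. These steps are adapted from [5, 21]. Put
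$$\eta_1=\Big(\frac{\theta^2k^2\log r}{r}\Big)^{1/(2+\alpha)},\qquad D_1=r\eta_1^\alpha .$$

**Theorem 1.** *The following hold in both models.*

*(a) Under (A1)–(A4), for every $\eta\in(0,1]$,*
$$\mathbb E\|\hat\beta-\beta\|_F^2\le\frac Cn\Big\{Q+\log r+N(3\eta)+\frac{\theta^2k^2\log r}{\eta^2}\Big\}.$$

*(b) Under (A4) and (B2),*
$$\mathcal R\asymp\min\Big\{\theta^2,\ \frac{Q+D_1}{n}\Big\}.$$

**Remark 1:** For $\alpha=1$, $D_1=r^{2/3}(\theta^2k^2\log r)^{1/3}$. For general $\alpha$, fixed $k,\theta$ and $Q=o(n)$, uniformly consistent estimation is possible exactly when $r^2(\log r)^\alpha=o(n^{2+\alpha})$. The lower bound holds even if the envelope is one-dimensional and its eigenvalue is known and simple.

### 2.2. Case when the pattern is known

Now the $i$th row of $\tilde H$ is supported on $G_i$. There it equals row $i$ of $S_{G_iG_i}$ in the covariance model, as in [14]. In the graphical model it equals row $i$ of the Moore–Penrose inverse of $S_{G_iG_i}$, as in [20]. Let $\hat H_J=(\tilde H+\tilde H^T)/2$, and put
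$$\eta_2=\theta\sqrt{k/r},\qquad D_2=r\eta_2^\alpha .$$

**Theorem 2.** *The following hold in both models.*

*(a) Assume (A1)–(A4) with any known pattern. Let $\eta\in[r^{-1/2},1]$, suppose that the inequality in (B1) holds for $t\ge\eta$, and suppose that*
$$n\ge k(k+\ell^4)\,\eta^{-1-|1-\alpha|}.\tag{3}$$
*Then*
$$\mathbb E\|\hat\beta-\beta\|_F^2\le\frac Cn\big\{Q+\log r+r\eta^\alpha+\theta^2k\eta^{\alpha-2}\big\}.$$

*(b) Under (A4) and (B2),*
$$\max_G\mathcal R_G\ge c\min\Big\{\theta^2,\ \frac{Q+D_2}{n}\Big\},$$
*where $G$ ranges over patterns of degree $k$. If (3) holds at $\eta=\eta_2$, the two sides have the same order.*

**Remark 2:** For $\alpha=1$, $D_2=\theta\sqrt{kr}$. The difference from $D_1$ has a simple source. With a known pattern, the leading part of $\hat H_J-H$ is centered noise, and little of it falls into a narrow spectral window. With an unknown pattern, entries too small to be located can act together to move the eigenvector.

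**Remark 3:** For $\alpha\le1$, condition (3) at $\eta_2$ says that the relative error $D_2/(n\theta^2)$ is at most $1/(k+\ell^4)$. We do not claim a matching upper bound when (3) fails. The search over $J$ is exhaustive, as in [4]. For fixed $k,q,u$ the algorithm uses polynomially many linear programs and matrix decompositions. We make no such claim when these quantities grow.

## 3. Selection of predictors

Let $\hat\Pi$ project onto $\operatorname{span}(\hat\beta)$, and let $\Pi_J$ project onto the span of the rows of $\mathbf X_3$ indexed by $J$. Define
$$\hat{\mathcal A}=\arg\min_{|J|\le q}\big\{\|\hat\Pi\mathbf Y_3(I-\Pi_J)\|_F^2+\lambda'|J|\log p\big\}.$$

**Theorem 3.** *Assume (A1)–(A4), $p\ge2$ and $\beta\neq0$. Let $\sigma_*$ be the smallest nonzero singular value of $\beta$. There are constants $\lambda'$ and $C$ such that, if $\min_{j\in\mathcal A}\|\beta_j\|^2\ge C\log p/n$, then*
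$$\mathbb P(\hat{\mathcal A}\ne\mathcal A)\le\frac1p+\frac{4\,\mathbb E\|\hat\beta-\beta\|_F^2}{\sigma_*^2}.$$

Thus, if $p\to\infty$ and $\sigma_*$ is bounded below, selection is consistent whenever the bound in Theorem 1(a) or 2(a) vanishes. The required column size is the usual one for a single response and does not involve $r$.

## 4. Examples

Let $H_0$ be the identity plus the graph Laplacian of the torus $(\mathbb Z/L\mathbb Z)^\kappa$, with $r=L^\kappa$ and $\kappa\in\{1,2,3\}$. Its eigenvalues are $1+\sum_{a=1}^\kappa4\sin^2(\pi j_a/L)$, and its spectral projections have constant diagonals. Hence $\psi(t)=N(t)/r$.

For the constant eigenvector, $N(t)\asymp1+rt^{\kappa/2}$ on $[0,1]$, so $\alpha=\kappa/2$. For $\kappa=1$ and $r$ divisible by 4, the interior eigenvector $(1,1,-1,-1,\dots)^T/\sqrt r$ has $N(t)\asymp1+rt$, so $\alpha=1$.

The next theorem applies to all these examples. It shows that the known-pattern rate is exact near each of them, even if only the diagonal of $H$ is unknown.

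**Theorem 4.** *Let $p=q=1$ and assume (A4). Let $H_0\gamma=\omega\gamma$ with $\|\gamma\|=1$, and let $(\gamma,H_0)$ satisfy (A1), (A2), (B1) and*
$$\min_i\gamma_i^2\ge\frac1{Kr},\qquad N(r^{-1/2})\ge\frac{r^{1-\alpha/2}}K,$$
*where $\gamma_i$ here denotes a coordinate of $\gamma$. Suppose that $r$ is sufficiently large and that (3) holds at $\eta=r^{-1/2}$. Then the minimax risk over*
$$\big\{(\beta,H):\ H\beta=\omega\beta,\ \|\beta-\gamma\|\le\tfrac12,\ H-H_0\text{ is diagonal},\ \|H-H_0\|\le r^{-1/2}\big\}$$
*is of order $r^{1-\alpha/2}/n$, with constants that may also depend on $k$.*

## Appendix

### A.1. Upper bounds

Fix a set $J\supseteq\mathcal A$ of size $q$, and write $\hat H=\hat H_J$ and $E=\hat H-H$. For this $J$,
$$S=\nu^{-1}\sum_{t=1}^\nu x_tx_t^T$$
with independent $x_t\sim N(0,\Sigma)$ and $\nu\ge n/6$.

**Lemma 1.** *For a suitable constant $\lambda$,*
$$\mathbb E\|\hat\beta-\beta\|_F^2\le C\,\mathbb E\min_W\Big\{\|(I-\hat P_{J,W})\beta\|_F^2+\frac{|W|}n\Big\}+C\,\frac{Q+\log r}n .$$

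**Proof:** Condition on the first part of the sample and put $F=\beta\mathbf X_2$. For $m=(J',W)$, let $\mathcal M_m$ be the closed set of matrices $B\mathbf X_2$ allowed in (2). Define, with $0/0=0$,
$$Z_m=\sup_{A\in\mathcal M_m}\frac{|\langle\boldsymbol\varepsilon_2,A-F\rangle|}{\|A-F\|_F}.$$

Let $F_m$ be a point of $\mathcal M_m$ nearest to $F$, and split $A-F=(A-F_m)+(F_m-F)$. The first term has rank at most $2d$ and norm at most $2\|A-F\|_F$. Its columns and rows lie in fixed spaces of dimensions $|W|$ and $q$. The second term is fixed and has norm at most $\|A-F\|_F$. The bound on the expected norm of a Gaussian matrix therefore gives
$$\mathbb EZ_m\le\sqrt M\big\{2\sqrt{2d}\,(\sqrt{|W|}+\sqrt q)+1\big\}.$$

Each $Z_m$ is $\sqrt M$-Lipschitz in the standardized errors, and there are at most $e^Q(r+1)^{2u}$ indices $m$. By Gaussian concentration and a union bound, there is a constant $C_0$ for which $\xi=\max_m(Z_m^2-C_0|W|)_+$ satisfies $\mathbb E\xi\le C(Q+\log r)$. Take $\lambda=2C_0$.

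Let $\hat F=\hat\beta\mathbf X_2$, with selected index $\hat m=(\hat J,\hat W)$. For $m=(J,W)$ and $A=\hat P_{J,W}F\in\mathcal M_m$, minimality gives
$$\|\hat F-F\|_F^2+\lambda|\hat W|\le\|A-F\|_F^2+\lambda|W|+2Z_{\hat m}\|\hat F-F\|_F+2Z_m\|A-F\|_F .$$
Using $2ab\le2a^2+b^2/2$, we obtain
$$\|\hat F-F\|_F^2\le3\|A-F\|_F^2+4\lambda|W|+8\xi .$$
Now apply (A4) to both sides, minimize over $W$ and take expectations. □

**Lemma 2.** *Let $H\gamma=\omega\gamma$, $\|\gamma\|=1$ and $\eta>0$. Put*
$$R=\{(H-\omega I)^2+\eta^2I\}^{-1/4},\qquad\rho=\|RER\|.$$
*Let $\hat P$ be the spectral projection of $\hat H$ for $[\omega-\eta,\omega+\eta]$. If $\rho\le1/2$, then*
$$\operatorname{rank}\hat P\le\operatorname{rank}P(\omega,3\eta),\qquad\|(I-\hat P)\gamma\|^2\le4\|R^2E\gamma\|^2+16\rho^4 .$$

**Proof:** We have $-R^{-2}/2\preceq E\preceq R^{-2}/2$, and both functions $y\mapsto y\pm\frac12(y^2+\eta^2)^{1/2}$ are increasing. By Weyl's monotonicity theorem, the ordered eigenvalues $y_j$ of $H-\omega I$ and $\hat y_j$ of $\hat H-\omega I$ satisfy $|\hat y_j-y_j|\le(|y_j|+\eta)/2$. Hence $|\hat y_j|\le\eta$ implies $|y_j|\le3\eta$, which is the first claim.

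Let $z=\omega+\mathrm i\eta$. The matrix $U=R(H-zI)R$ is unitary and commutes with $R$. A Neumann series gives
$$(\hat H-zI)^{-1}=R(U+RER)^{-1}R=R(U^{-1}+T)R,\qquad\|T\|\le2\rho .$$
Since $\|R\|=\eta^{-1/2}$ and $R\gamma=\eta^{-1/2}\gamma$, we have $\|R\|\,\|RE\gamma\|\le\rho$. Therefore
$$\|(\hat H-zI)^{-1}E\gamma\|\le\|R^2E\gamma\|+2\rho^2 .$$
Finally, $E\gamma=(\hat H-\omega I)\gamma$, and $|x-\omega|^2/|x-z|^2\ge1/2$ when $|x-\omega|>\eta$. Thus $\|(I-\hat P)\gamma\|^2\le2\|(\hat H-zI)^{-1}E\gamma\|^2$, which gives the second claim. □

Apply Lemma 2 to each envelope eigenpair $(\omega_j,\gamma_j)$, and put
$$\zeta_j=\min\{1,\|R_j^2E\gamma_j\|^2+\rho_j^4\}.$$
Let $W$ index the eigenvalues of $\hat H$ in those windows for which $\rho_j\le1/2$. Then $|W|\le uN(3\eta)$. Moreover, $\|(I-\hat P_{J,W})\gamma_j\|^2\le16\zeta_j$ for every $j$, because $\zeta_j\ge1/16$ when $\rho_j>1/2$. Since $\beta=\sum_j\gamma_j\gamma_j^T\beta$, Lemma 1 yields
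$$\mathbb E\|\hat\beta-\beta\|_F^2\le C\,\frac{Q+\log r+N(3\eta)}n+C\theta^2\max_j\mathbb E\zeta_j .\tag{4}$$
We drop the index $j$ from now on.

**Proof of Theorem 1(a):** Both $\rho$ and $\|R^2E\gamma\|$ are at most $\|E\|/\eta$, so $\zeta\le2\eta^{-2}\min\{1,\|E\|^2\}$. By (4), it suffices to prove
$$\mathbb E\min\{1,\|E\|^2\}\le Ck^2\log r/n .$$
This is trivial if $\log r>n$. Otherwise, let $\tau$ be the larger of $\|S-\Sigma\|_{\max}$ and $\|S\Sigma^{-1}-I\|_{\max}$. Bernstein's inequality gives $\mathbb E\tau^2\le C\log r/n$.

A row $w$ of $\tilde H-H$ has at most $2k$ nonzero entries. In the covariance model, $\|w\|_\infty\le2\tau$, so $\|w\|_1\le4k\tau$. In the graphical model, $\|Sw\|_\infty\le2\tau$, and hence
$$\frac{\|w\|_1^2}{2kM}\le w^T\Sigma w\le2\tau\|w\|_1+\tau\|w\|_1^2 .$$
Thus $\|w\|_1\le8kM\tau$ whenever $4kM\tau\le1$. Since $\|E\|\le\|E\|_{\rm row}\le2\|\tilde H-H\|_{\rm row}$, both models give $\min\{1,\|E\|\}\le16kM\tau$. □

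**Proof of Theorem 2(a):** We have $N(3\eta)\le Cr\eta^\alpha$. By (4), it suffices to prove $\mathbb E\zeta\le Ck\eta^{\alpha-2}/n$.

*Step 1: spectral sums.* Let $g_a=\max_i(R^{2a})_{ii}$ for $a\in\{1,2\}$. Since $\eta\ge r^{-1/2}$, we have $\psi(t)\le2Kt^\alpha$ for $t\ge\eta$. Splitting the spectrum into dyadic shells around $\omega$ gives $g_a\le C\sum_m(2^m\eta)^{\alpha-a}$, summed over $m\ge0$ with $2^m\eta\le2M$. Hence
$$g_2\le C\eta^{\alpha-2},\qquad g_1\le C\ell\,\eta^{-(1-\alpha)_+}.\tag{5}$$

*Step 2: linearization.* Let $\mathcal L(Z)$ be the matrix with $i$th row $a_i^TZB_i$, defined as follows. In the covariance model, $a_i=e_i$ and $B_i$ is the coordinate projection onto $G_i$. In the graphical model, $a_i=-He_i$ and $B_i$ is $(\Sigma_{G_iG_i})^{-1}$ padded with zeros. In both cases $\|B_i\|\le M$ and $\|(a_1,\dots,a_r)\|\le M$. Let $V_t$ be the symmetric part of $\mathcal L(x_tx_t^T-\Sigma)$, and put $E_1=\nu^{-1}\sum_tV_t$.

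In the covariance model, $E=E_1$. In the graphical model, $H\Sigma=I$ shows that row $i$ of $B_i$ equals row $i$ of $H$. Put $\epsilon=\max_i\|(S-\Sigma)_{G_iG_i}\|$. If $\epsilon\le1/(2M)$, a second-order expansion of the inverse shows that row $i$ of $\tilde H-H-\mathcal L(S-\Sigma)$ has norm at most $2M^3\epsilon^2$. This row is supported on $G_i$, and each index belongs to at most $k$ of the sets $G_i$. Hence $\|E-E_1\|\le C\sqrt k\,\epsilon^2$.

In both models it follows that
$$\zeta\le C\big\{\|R^2E_1\gamma\|^2+\|RE_1R\|^4+k\epsilon^4/\eta^2\big\}.\tag{6}$$
Indeed, if $k\epsilon^4/\eta^2\ge(2M)^{-4}$, this follows from $\zeta\le1$. Otherwise the preceding bound applies and $\|E-E_1\|/\eta\le C$. The standard Wishart deviation bound, a union bound and (3) give
$$\mathbb E\epsilon^4\le C(k+\ell)^2/n^2 .$$

*Step 3: variances.* For fixed $v,w$, we have $v^T\mathcal L(xx^T)w=x^TAx$, where $A=\sum_iv_ia_i(B_iw)^T$. This matrix satisfies
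$$\|A\|_F^2\le M^4\sum_i\sum_{j\in G_i}v_i^2w_j^2,\qquad\operatorname{var}(x_t^TAx_t)\le2M^2\|A\|_F^2 .$$
The double sum is symmetric in $v$ and $w$, so a constant multiple of it bounds $\mathbb E(v^TV_tw)^2$. Summing over the columns $v$ of a fixed symmetric matrix $T$ gives
$$\mathbb E\|TV_tw\|^2\le Ck\max_i(T^2)_{ii}\,\|w\|^2 .$$
Take first $(T,w)=(R^2,\gamma)$, and then $(T,w)=(R,Rv)$ with $\|v\|=1$. We obtain
$$\mathbb E\|R^2E_1\gamma\|^2\le Ckg_2/n,\qquad\|\mathbb E(RV_tR)^2\|\le Ckg_1/\eta .\tag{7}$$

*Step 4: the weighted norm.* The matrix moment inequality of [8, Appendix A], after symmetrization, states that independent centered symmetric $r\times r$ matrices $Z_t$ satisfy
$$\Big(\mathbb E\Big\|\sum_tZ_t\Big\|^4\Big)^{1/4}\le C\sqrt{\log r}\,\Big\|\sum_t\mathbb EZ_t^2\Big\|^{1/2}+C\log r\,\Big(\mathbb E\max_t\|Z_t\|^4\Big)^{1/4}.$$
Each $V_t$ has at most $k$ nonzero entries per row, and these are uniformly subexponential. Thus $(\mathbb E\max_t\|RV_tR\|^4)^{1/4}\le Ck\ell/\eta$, and
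$$\mathbb E\|RE_1R\|^4\le C\Big(\frac{kg_1\ell}{n\eta}\Big)^2+C\Big(\frac{k\ell^2}{n\eta}\Big)^4 .$$
Condition (3) implies $k\ell^2\le n\eta$. Combining this bound with (5)–(7), we find
$$\mathbb E\zeta\le\frac{Ck\eta^{\alpha-2}}n+\frac{Ck^2(k+\ell^4)}{n^2\eta^{2+2(1-\alpha)_+}}.$$
Since $\alpha+2(1-\alpha)_+=1+|1-\alpha|$, condition (3) bounds the second term by a multiple of the first. □

The upper bounds in Theorems 1(b) and 2(b) follow by taking $\eta=\eta_1$ and $\eta=\eta_2$, respectively. Here $\log r\le C\min(D_1,D_2)$, and the zero estimator has risk at most $\theta^2$.

### A.2. Lower bounds

We use three standard facts.

- Two parameter pairs satisfying (A1) have Kullback–Leibler divergence
$$\mathrm{KL}\le C\big\{\|(\beta-\beta')\mathbf X\|_F^2+n\|H-H'\|_F^2\big\}.\tag{8}$$
- The cube $\{-1,1\}^s$ contains at least $e^{s/8}$ points at mutual Hamming distance at least $s/4$. We call such a set a code.
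- Suppose that $T\ge16$ coefficient matrices are at mutual distance at least $\epsilon$. Attach to each a mixture of admissible laws with that coefficient matrix. If every mixture has divergence at most $\frac12\log T$ from one fixed law, then Fano's inequality gives minimax risk at least $\epsilon^2/16$.

We also need a stability bound. Let $H=H_0+\Delta$, $t\ge\|\Delta\|$, $t>0$ and $z=\omega+\mathrm it$. The resolvent identity gives
$$\|P(\omega,t)e_i\|^2\le2t^2\|(H-zI)^{-1}e_i\|^2\le8t^2\|(H_0-zI)^{-1}e_i\|^2 .\tag{9}$$

**The construction.** Let $(\eta,D)$ be $(\eta_1,D_1)$ or $(\eta_2,D_2)$. Condition (B2) implies
$$r\eta^4\le1,\qquad k\le\eta^{-\alpha},\qquad k^2\le r^{1/5},\qquad D_1\ge r^{1/2},\qquad D_2\ge r^{1-\alpha/2}.\tag{10}$$
Put $b=k-7\ge k/8$. Choose a multiple $m$ of $2b$ in $[\eta^{-\alpha},3\eta^{-\alpha}]$, and let $s$ be the largest even integer not exceeding $r/m$. Then $ms\ge r/2$ and $D/6\le s\le D$. Arrange $ms$ of the coordinates into $s$ *fibers* of size $m$. The vectors and perturbations constructed below vanish on the remaining coordinates.

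There is an absolute $c_0\in(0,1]$ with the following property [11]. For every even $j\ge4$, some connected cubic graph on $j$ vertices has a Laplacian $6L_j$ such that the nonzero eigenvalues of $L_j$ lie in $[c_0,1]$. Set
$$H_0=I+\tfrac18(\eta L_s\otimes I_m+I_s\otimes L_m)$$
on the fibers, and $H_0=\frac54I$ on the remaining coordinates. This matrix has at most seven nonzero entries per row. It satisfies $H_0\succeq I$ and $\|H_0-I\|_{\rm row}\le1/4$.

Let $\delta^2=c_1\min\{1,D/(n\theta^2)\}$, where $c_1\le c_0^2/16$ is a small constant. For $\sigma\in\{-1,1\}^s$ and a fiber $x$, define
$$f_\sigma=\frac{(\mathbf 1_s+\delta\sigma)\otimes\mathbf 1_m}{\sqrt{ms}},\qquad\beta_\sigma=\frac\theta2f_\sigma e_1^T,\qquad\phi_x=-\frac{\eta\delta\,(L_s\sigma)_x}{8(1+\delta\sigma_x)}.$$
Write $f_0$ and $\beta_0$ for the values at $\delta=0$.

Both $f_\sigma$ and $\phi$ depend on $x$ only through $\sigma_x$ and the number of neighbors of $x$ with the opposite sign. These two quantities divide the $ms$ coordinates into at most eight *classes*, each a union of fibers. Call $\Delta$ *admissible* if it is block diagonal over the classes, with each block of the form $\phi_xA$. Here $A$ is symmetric and nonnegative, has unit row sums, and has at most $b$ nonzero entries per row.

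**Lemma 3.** *For a suitable absolute $K_0$ and every admissible $\Delta$, the pair $(\beta_\sigma,H_0+\Delta)$ satisfies (A1)–(A3), and it satisfies (B1) with constant $K_0/4$. So does $(\beta_0,H_0)$.*

**Proof:** Put $H=H_0+\Delta$ and $t_0=c_0\eta/16$. We have $\|\Delta\|\le\eta\delta/4\le t_0$. Since $f_\sigma$ is constant on classes, the choice of $\phi$ gives $Hf_\sigma=f_\sigma$. Conditions (A1)–(A3) follow.

The second smallest eigenvalue of $H_0$ is at least $1+2t_0$, so that of $H$ is at least $1+t_0$. For $t<t_0$, therefore, $P(1,t)$ projects onto $f_\sigma$, and $\psi(t)\le18/r$.

Consider the subspace of vectors that are constant on each fiber and vanish elsewhere. It is $H_0$-invariant, and the projection of $e_i$ onto it has squared norm at most $1/m\le\eta^\alpha$. On its complement, $H_0\succeq(1+c_0/8)I$. For $t_0\le t\le1$, (9) gives
$$\psi(t)\le8\eta^\alpha+512t^2/c_0^2\le2560\,t^\alpha/c_0^2 .$$
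The case $t>1$ is trivial. The same argument applies when $\delta=0$. □

**The term $Q$.** Fix $H=H_0$ and take $\beta=f_0v^T$. By the sparse Varshamov–Gilbert lemma [16], there are at least $e^{cQ}$ vectors $v$ with at most $q$ nonzero entries, norm at most $\epsilon$ and mutual distance at least $c\epsilon$. Take $\epsilon^2=c_1\min\{\theta^2,Q/n\}$. Then (8) and Fano's inequality give the lower bound $c\min\{\theta^2,Q/n\}$ once $Q$ exceeds a constant. A smaller $Q$ is dominated by $D$. In both theorems it remains to prove the lower bound $c\min\{\theta^2,D/n\}$.

**Proof of Theorem 2(b):** Divide each fiber into fixed blocks of size $b$, and let $A$ equal $\mathbf 1\mathbf 1^T/b$ on each block. All the matrices $H_0+\Delta$ then share one pattern of degree $k$. Also,
$$\|\Delta\|_F^2\le r\eta_2^2\delta^2/(16b)\le\theta^2\delta^2 .$$
By (8), the divergence from the law of $(\beta_0,H_0)$ is at most $Cn\theta^2\delta^2\le Cc_1s$. Distinct code points satisfy $\|\beta_\sigma-\beta_{\sigma'}\|_F^2\ge\theta^2\delta^2/4$. For small $c_1$, Fano's inequality gives the lower bound $c\theta^2\delta^2$, as required. □

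**Proof of Theorem 1(b):** Fix $\sigma$. Divide each class into $b$ left groups and $b$ right groups, all of one size $h$, which may depend on the class. Join every left group to every right group of its class by an independent uniform perfect matching. Let $A$ be $1/b$ times the resulting adjacency matrix. This defines a random admissible $\Delta$ with $\|\Delta\|_{\max}\le\tau:=\eta\delta/(4b)$.

Let $\Delta'$ be an independent copy of $\Delta$. The definitions and (10) give
$$n\tau^2\le4c_1\log r,\qquad\|\Delta\|_F^2\le r\eta^2\delta^2\le c_1D,\qquad n\|\Delta\|^2\|\Delta'\|_F^2\le nr\eta^4\delta^4\le c_1D .\tag{11}$$
We bound the divergence of the mixture over $\Delta$ from the law of $(\beta_0,H_0)$.

*Step 1: removing the mean.* Only the first predictor is active. After an orthogonal transformation of the sample, one observation carries the mean and the other $n-1$ are centered. Let $\bar P$ and $P_0$ be the mixture law and the reference law of the centered observations. Given these observations, the remaining one has a mixture of Gaussian laws. By the chain rule and convexity, the full divergence is at most
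$$\mathrm{KL}(\bar P\|P_0)+C\big(n\theta^2\delta^2+\max\|\Delta\|_F^2\big)\le\mathrm{KL}(\bar P\|P_0)+Cc_1D .$$

*Step 2: a second moment.* Standardize the observations so that $P_0$ has identity covariance, and put $B=H_0^{-1/2}\Delta H_0^{-1/2}$. Given $\Delta$, the covariance is $I+B$ in the covariance model and $(I+B)^{-1}$ in the graphical model.

In the first case let $\tilde P=\bar P$. In the second, let $\tilde P$ be the mixture with covariances $I-B$. Since $(I+B)^{-1}-(I-B)=B^2(I+B)^{-1}$, convexity and (11) give $\mathrm{KL}(\bar P\|\tilde P)\le Cc_1D$. The variational formula for this divergence, applied to $\log(d\tilde P/dP_0)$, yields
$$\mathrm{KL}(\bar P\|P_0)\le2\,\mathrm{KL}(\bar P\|\tilde P)+\log\int\Big(\frac{d\tilde P}{dP_0}\Big)^2dP_0 .$$

By Gaussian integration, the integral equals $\mathbb E\det(I-BB')^{-(n-1)/2}$, where $B'$ corresponds to $\Delta'$. For $\|Z\|\le1/2$, the power series of the logarithm gives $-\log\det(I-Z)\le\operatorname{tr}Z+\|Z\|_F^2$. By (11), the integral is therefore at most
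$$e^{c_1D}\,\mathbb E\exp\{n|\operatorname{tr}(BB')|/2\}.$$

*Step 3: averaging over matchings.* Condition on $\Delta'$ and put $T=H_0^{-1}\Delta'H_0^{-1}$. Since $\|H_0^{-1}\|_{\rm row}\le4/3$, we have $\|T\|_{\max}\le2\tau$ and $\|T\|_{\rm row}\le2b\tau$. Set $y_{ij}=\exp(n\tau|T_{ij}|)-1$. As $\operatorname{tr}(BB')=\sum_{i,j}\Delta_{ij}T_{ij}$,
$$\exp\{n|\operatorname{tr}(BB')|/2\}\le\prod_{\text{edges }\{i,j\}}(1+y_{ij}),\qquad\max_i\sum_jy_{ij}\le2bn\tau^2e^{2n\tau^2}.$$

A uniform matching $\pi$ between groups $U,U'$ of size $h$ contains $a$ prescribed disjoint edges with probability $(h-a)!/h!\le(e/h)^a$. Expanding the product gives
$$\mathbb E\prod_{i\in U}(1+y_{i\pi(i)})\le\prod_{i\in U}\Big(1+\frac eh\sum_{j\in U'}y_{ij}\Big)\le\exp\Big(\frac eh\sum_{i\in U,\,j\in U'}y_{ij}\Big).$$
The matchings are independent, each class has $bh$ left vertices, and there are at most eight classes. Consequently,
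$$\log\mathbb E\exp\{n|\operatorname{tr}(BB')|/2\}\le16e\,b^2n\tau^2e^{2n\tau^2}\le Ck^2r^{12c_1}.$$

For $c_1\le1/60$, (10) bounds this by $Cr^{2/5}\le Cr^{-1/10}D$. The full divergence is thus at most $C(c_1+r^{-1/10})s$. This is below $s/16$ for small $c_1$ and large $r_0$. Fano's inequality over a code gives the lower bound $c\theta^2\delta^2$. □

**Proof of Proposition 1:** Keep $H_0$ and $f_0$, and now take $\delta^2=c_1\min\{1,r/(n\theta^2)\}$. For $\sigma\in\{-1,1\}^{ms/2}$, let $O_\sigma$ be the plane rotation that turns $f_0$ by the angle $\delta$ toward the orthogonal unit vector $(\sigma,-\sigma)/\sqrt{ms}$. Then $\|O_\sigma-I\|_F\le2\delta$ and $\|O_\sigma\|_{\rm row}\le1+3\delta\le2$.

Take $\beta=\theta O_\sigma f_0e_1^T$ and $H=O_\sigma H_0O_\sigma^T$. By the triangle inequality, conjugation multiplies $\psi$ by at most $\|O_\sigma\|_{\rm row}^2\le4$. Hence (B1) holds by Lemma 3. By (8), the divergence from the unrotated pair is at most $Cc_1r$. Distinct code points give coefficient matrices at distance at least $c\theta\delta$, and Fano's inequality completes the proof. □

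### A.3. Selection and the local rate

**Proof of Theorem 3:** By Markov's inequality, $\|\hat\beta-\beta\|_F\le\sigma_*/2$ except with probability at most $4\mathbb E\|\hat\beta-\beta\|_F^2/\sigma_*^2$. Condition on the first two parts of the sample, within this event. With $\beta^+$ the Moore–Penrose inverse,
$$(I-\hat\Pi)\beta_j=(I-\hat\Pi)(\beta-\hat\beta)\beta^+\beta_j,$$
so $\|\hat\Pi\beta_j\|^2\ge\frac34\|\beta_j\|^2$.

For $J\ne\mathcal A$ with $|J|\le q$, put $U=J\cup\mathcal A$ and $h=|J\triangle\mathcal A|$. The residual sum of squares of $J$ minus that of $\mathcal A$ equals
$$\|\hat\Pi\mathbf Y_3(\Pi_U-\Pi_J)\|_F^2-\|\hat\Pi\boldsymbol\varepsilon_3(\Pi_U-\Pi_{\mathcal A})\|_F^2 .$$
By (A4), this is at least
$$\frac{3n}{8M}\sum_{j\in\mathcal A\setminus J}\|\beta_j\|^2-\|\hat\Pi\boldsymbol\varepsilon_3(\Pi_U-\Pi_J)\|_F^2-\|\hat\Pi\boldsymbol\varepsilon_3(\Pi_U-\Pi_{\mathcal A})\|_F^2 .$$

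Each noise term is stochastically at most $M\chi^2_{dh}$, and at most $p^h$ sets $J$ have a given $h$. Hence, with probability at least $1-1/p$, the two terms sum to at most $C_2h\log p$ for every $J$. Take $\lambda'=2C_2$. The criterion at $J$ then exceeds that at $\mathcal A$ by at least
$$\sum_{j\in\mathcal A\setminus J}\Big(\frac{3n\|\beta_j\|^2}{8M}-3C_2\log p\Big)+C_2|J\setminus\mathcal A|\log p .$$
This is positive when the constant $C$ of the theorem exceeds $8MC_2$. □

**Proof of Theorem 4:** Put $\eta=r^{-1/2}$. Combine (9) with the bound on $g_2$ in (5), applied to $H_0$ at scale $t\in[\eta,1]$. Every $H$ in the neighborhood then satisfies $\psi(t)\le Ct^\alpha$ for $t\ge\eta$. For large $r$ it also satisfies (A1) with $2M$. Theorem 2(a), with $\theta=3/2$, gives the upper bound.

For the lower bound, let $P$ be the spectral projection of $H_0$ for $[\omega-\eta,\omega+\eta]$. Its rank is $s\asymp r^{1-\alpha/2}$, and $\|Pe_i\|^2\le Cs/r$. Let $a$ be uniform on the unit sphere of its range, and put $w=(H_0-\omega I)a/\eta$, so that $\|w\|\le1$.

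Every coordinate of $a$ or $w$ is the inner product of $a$ with a fixed vector of squared norm at most $Cs/r$. By concentration on the sphere,
$$\max\{\|a\|_\infty,\|w\|_\infty\}\le C\sqrt{\log r/r}$$
on a set of probability at least $1/2$. A cap of Euclidean radius one has probability at most $e^{-s/8}$. This set therefore contains at least $e^{s/8}/2$ points at mutual distance at least one.

Let $\delta^2=c_1s/n$, which is at most $Cc_1/\log r$ by (3). For each of these points, put $f=\gamma+\delta a$. For small $c_1$, we have $\delta\le1/2$ and $|f_i|\ge|\gamma_i|/2$. Let $\Delta$ be diagonal with $\Delta_{ii}=-\delta\eta w_i/f_i$. Then
$$(H_0+\Delta)f=\omega f,\qquad\|\Delta\|\le C\delta\eta\sqrt{\log r}\le\eta,\qquad\|\Delta\|_F^2\le4K\delta^2 .$$
Thus $(f,H_0+\Delta)$ lies in the neighborhood. By (8), its divergence from $(\gamma,H_0)$ is at most $Cc_1s$. Fano's inequality gives the lower bound $cs/n$. □
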